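# Failure of the Kushner–Stratonovich Equation to Determine the Filter for Independent, Lacunary and Homogeneous Sensors of Infinite Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Feller signal is observed through countably many uniformly bounded Wiener or Poisson sensors, with the Poisson intensities bounded below. We give a criterion under which, if the filter solves the Kushner–Stratonovich equation, then so does the conditional law of the signal given a Baire generic enlargement of the observation filtration. The equation then has weak solutions that start from the correct prior and track the signal with arbitrarily small error. This happens whenever the sensor readings are independent and have infinite total variance on every time interval. For a Brownian signal with sensors $c_k+\alpha_k\cos 2^kx$, uniqueness in joint law holds if and only if $\sum\alpha_k^2<\infty$. For a stationary ergodic field of sensors on $\mathbb Z^d$ whose filtering error is nonzero at a dense set of times, the filter is never the unique weak solution.

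*AMS Subject Classification:* 60G35, 60G44, 60H15.

*Keywords:* Kushner–Stratonovich equation, uniqueness in joint law, martingale representation, Baire category.

## 1. Introduction

Let $X$ be a hidden Markov process and let $Y$ be a noisy record of it. The filter is the conditional law of $X_t$ given the record up to time $t$. It is usually described by the Kushner–Stratonovich equation. Uniqueness in law for this equation is what allows one to recognize a measure-valued process, such as a limit of approximations, as the filter.

Uniqueness has been proved by several methods. Szpirglas [14] and Lucic–Heunis [9] used operator equations. Kurtz–Ocone [8] introduced filtered martingale problems, which Ceci–Colaneri [2] applied to observations with jumps. Bhatt–Kallianpur–Karandikar [1] allowed unbounded sensors. More recently, Crisan–Pardoux [3] and Xiong–Xu–Yang [16] used duality with backward stochastic partial differential equations. Qiao [11, 12] treated Lévy observations with jump intensity $\lambda(t,X_t,u)\nu(du)$, where $\nu$ may be infinite. In [11] the intensity has an envelope $L$ satisfying

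$$0<l\le L(u)<\lambda(t,x,u)<1,\qquad \int\frac{(1-L(u))^2}{L(u)}\,\nu(du)<\infty. \tag{1.1}$$

In these results the observation has finite energy: there are finitely many channels, or their strengths are square summable. This provides the likelihood ratio on which the Zakai equation is built. The Kushner–Stratonovich equation contains no likelihood ratio and still makes sense at infinite energy. That is the situation for a spatially extended system with a sensor at every site, and for Eldan's stochastic localization [5] in infinite volume. For such systems Rebeschini–van Handel [13] found phase transitions in filter stability, and Nam–Sly–Zhang [10] constructed a localization process on trees by finite-volume approximation. We ask whether the equation still determines the filter.

We show that it can fail to do so very badly. Throughout, the signal is Feller and the sensors satisfy the bounds of Assumption 1 below. Consider all filtrations between the observation filtration and the filtration of complete information. Theorem 3.2 gives a criterion under which a dense $G_\delta$ set of them yield weak solutions, provided the filter itself is one. All these solutions have the same prior and the same observation process. We apply the criterion in three settings.

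1. **Independent readings** with infinite total variance on every time interval (Theorem 4.2). Uniqueness fails even for infinitely many independent copies of a two-state filter. A solution can learn a coordinate that is independent of all the observations.
2. **A scalar Brownian signal** with sensors $c_k+\alpha_k\cos2^kx$ (Theorem 4.4). Uniqueness holds exactly when $\sum\alpha_k^2<\infty$. Hence, for counting measure $\nu$, every envelope that violates the integrability in (1.1) admits a smooth counterexample.
3. **Stationary ergodic sensor fields on $\mathbb Z^d$** with nonzero filtering error at a dense set of times (Theorem 4.6). Either the filter does not solve the equation, or it is one of a dense set of solutions. No mixing assumption is needed.

We know of no earlier non-uniqueness result for a well-posed signal observed through bounded sensors in independent noise. The use of Baire category to produce weak solutions is modelled on De Lellis–Székelyhidi [4]. That a filtration may have a martingale representation and still hold extra information is familiar from Tsirelson's example [15]. The new ingredient is a coding argument, Lemma 3.4, which sends an arbitrary message through the existing sensors.

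Section 2 sets up the model and records what remains true. Section 3 proves the general theorem, and Section 4 treats the three classes.

## 2. Preliminary

This section fixes the model and adapts some standard arguments to countably many sensors.

### 2.1. Notation and terminology

Let $E$ be a locally compact separable metric space. We write $C_b(E)$ for the bounded continuous functions, $\hat C(E)$ for those vanishing at infinity, and $\mathcal P(E)$ for the probability measures. The space $L^2=L^2(\Omega,\mathbb P)$ is separable, with norm $\|\cdot\|_2$. All $\sigma$-fields are completed.

We write $\mathscr A_n\to\mathscr A$ if $\mathbb E[F|\mathscr A_n]\to\mathbb E[F|\mathscr A]$ in $L^2$ for every $F\in L^2$. Two facts will be used often.

**(C1)** If $\mathscr A\subset\mathscr B_n\subset\mathscr A_n$ and $\mathscr A_n\to\mathscr A$, then $\mathscr B_n\to\mathscr A$.

**(C2)** If $\mathscr A_n\to\mathscr A$, and $m_n,m$ take values in a fixed finite set with $\mathbb P(m_n\ne m)\to0$, then $\mathscr A_n\vee\sigma(m_n)\to\mathscr A\vee\sigma(m)$.

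The first is immediate. The second follows from

$$\mathbb E[F|\mathscr A\vee\sigma(m)]=\sum_j1_{\{m=j\}}\frac{\mathbb E[F1_{\{m=j\}}|\mathscr A]}{\mathbb P(m=j|\mathscr A)}. \tag{2.1}$$

### 2.2. A nonlinear filtering problem

Let $X$ be a conservative càdlàg Feller process on $E$ with semigroup $P_t$, generator $(\mathcal L,\mathcal D)$ on $\hat C(E)$, and initial law $\mu_0$. The sensors are functions $h_i\in C_b(E)$ indexed by a countable disjoint union $\mathbb I=\mathbb I_w\cup\mathbb I_p$.

**Assumption 1.** There are constants $0<l\le1\le K$ such that $|h_i|\le K$ for all $i$, and $h_i\ge l$ for $i\in\mathbb I_p$.

This assumption is in force throughout. Given $X$, the observations $Y^i$ are independent and start from $0$. Put

$$M^i_t=Y^i_t-\int_0^th_i(X_s)\,ds .$$

For $i\in\mathbb I_w$, the process $M^i$ is a Brownian motion given $X$. For $i\in\mathbb I_p$, the process $Y^i$ is a Poisson process with intensity $h_i(X_t)$ given $X$. Let $\mathscr Y_t$ be the usual augmentation of the filtration of $Y=(Y^i)$. The filter $\bar\pi_t$ is the conditional law of $X_t$ given $\mathscr Y_t$.

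The following definition corresponds to that of [11, Section 4].

**Definition 2.1.** A *weak solution* is a pair $(\pi,Y)$ of càdlàg adapted processes on some filtered probability space satisfying the usual conditions, with $\pi$ taking values in $\mathcal P(E)$, such that the following hold for $I^i=Y^i-\int_0^\cdot\pi_s(h_i)ds$.

(i) The $I^i$, $i\in\mathbb I_w$, are independent Brownian motions of the filtration.

(ii) The $Y^i$, $i\in\mathbb I_p$, are counting processes without common jumps, and the corresponding $I^i$ are martingales.

(iii) For $f\in\mathcal D$, with the series converging in $L^2$,

$$\begin{aligned}\pi_t(f)=\mu_0(f)&+\int_0^t\pi_s(\mathcal Lf)ds+\sum_{i\in\mathbb I_w}\int_0^t\big(\pi_s(fh_i)-\pi_s(f)\pi_s(h_i)\big)dI^i_s\\&+\sum_{i\in\mathbb I_p}\int_0^t\frac{\pi_{s-}(fh_i)-\pi_{s-}(f)\pi_{s-}(h_i)}{\pi_{s-}(h_i)}\,dI^i_s .\end{aligned}\tag{2.2}$$

*Uniqueness in joint law* means that $(\pi,Y)$ has the same law for all weak solutions.

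Take constants $|c_i|\le K$, with $c_i\ge l$ on $\mathbb I_p$. Let $\mathbb Q$ be the law that $Y$ would have if $h_i\equiv c_i$. Put $w_i=1$ on $\mathbb I_w$ and $w_i=c_i$ on $\mathbb I_p$, and set

$$g_i=(h_i-c_i)/\sqrt{w_i},\qquad \tilde Y^i_t=Y^i_t-c_it .$$

For finite $B\subset\mathbb I$, let $\Lambda^B_t(x)$ be the $\mathbb Q$-density of $(Y^i)_{i\in B}$ on $[0,t]$ given the path $X=x$. Each of its moments is bounded in terms of $|B|,t,K,l$. The exponential formulas for Brownian motion and the Poisson process give the two-point identity

$$\mathbb E_{\mathbb Q}\big[\Lambda^B_t(x)\Lambda^B_t(x')\big]=\exp\sum_{i\in B}\int_0^tg_i(x_s)g_i(x'_s)\,ds . \tag{2.3}$$

The same two-point potential appears in the uniqueness proof of [11]. We first record the finite-energy case, following [14] and [11].

**Proposition 2.2.** *If $\sum_i\|h_i-c_i\|_\infty^2<\infty$, then (2.2) has uniqueness in joint law.*

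*Proof.* Take a weak solution and fix $T$. Let $1/\chi$ be the stochastic exponential of

$$-\sum_{\mathbb I_w}\int\pi_s(h_i-c_i)\,dI^i_s+\sum_{\mathbb I_p}\int\Big(\frac{c_i}{\pi_{s-}(h_i)}-1\Big)dI^i_s .$$

This martingale has bounded predictable bracket on $[0,T]$, and its jumps are bounded away from $-1$. So $d\tilde{\mathbb P}=\chi_T^{-1}d\mathbb P$ is an equivalent probability, under which $Y$ has law $\mathbb Q$ on $[0,T]$. By Itô's formula, $\mu=\chi\pi$ solves the Zakai equation. Its mild form is

$$\mu_t(f)=\mu_0(P_tf)+\sum_iw_i^{-1/2}\int_0^t\mu_{s-}(g_iP_{t-s}f)\,d\tilde Y^i_s,\qquad f\in\hat C(E).$$

Iterate this identity. The $n$th remainder has second moment at most $\|f\|_\infty^2\tilde{\mathbb E}[\chi_T^2](Ct)^n/n!$, which tends to zero. Thus $\mu$ is a functional of $Y$ that does not depend on the solution. Since $\pi=\mu/\mu(1)$ and $d\mathbb P=\mu_T(1)d\tilde{\mathbb P}$, the law of $(\pi,Y)$ is determined. ∎

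### 2.3. Intermediate filtrations

Let $\zeta=(\zeta_k)_{k\ge1}$ be independent uniform variables, independent of $(X,Y)$. Let $\mathscr F_t$ be the usual augmentation of $\sigma(\zeta;X_s,Y_s,s\le t)$, and take $\mathscr F_\infty$ as the underlying $\sigma$-field.

Denote by $\mathfrak G$ the set of right-continuous filtrations $\mathscr G$ with $\mathscr Y_t\subset\mathscr G_t\subset\mathscr F_t$ for all $t\ge0$. Fix a sequence $(F_k)$ that is $L^2$-dense among the variables bounded by $1$, and set

$$d(\mathscr G,\mathscr G')=\sum_{k\ge1}2^{-k}\int_0^\infty e^{-t}\big\|\mathbb E[F_k|\mathscr G_t]-\mathbb E[F_k|\mathscr G'_t]\big\|_2\,dt .$$

If $\mathscr G^n_t\to\mathscr G_t$ for almost every $t$, then $d(\mathscr G^n,\mathscr G)\to0$. The converse holds along a subsequence.

**Lemma 2.3.** *The metric space $(\mathfrak G,d)$ is complete.*

*Proof.* Along a subsequence of a Cauchy sequence, the operators $\mathbb E[\,\cdot\,|\mathscr G^n_t]$ converge strongly for almost every $t$. Each limit is a positive orthogonal projection that fixes constants, so it is a conditional expectation. The corresponding $\sigma$-fields increase with $t$ and lie between $\mathscr Y_t$ and $\mathscr F_t$. By separability, making them right-continuous changes only countably many of them. ∎

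For $\mathscr G\in\mathfrak G$, let $\pi^{\mathscr G}_t$ be the conditional law of $X_t$ given $\mathscr G_t$. It has a càdlàg version because $X$ is càdlàg [17]. The innovations

$$I^{\mathscr G,i}=Y^i-\int_0^\cdot\pi^{\mathscr G}_s(h_i)\,ds$$

are orthogonal $\mathscr G$-martingales and satisfy (i) and (ii) of Definition 2.1. We write $\bar I^i=I^{\mathscr Y,i}$. Let $\mathcal S(\mathscr G)\subset L^2$ be the closed span of the constants and the square-integrable stochastic integrals with respect to the $I^{\mathscr G,i}$. Define

$$\mathfrak R=\{\mathscr G\in\mathfrak G:\ L^2(\mathscr G_t)\subset\mathcal S(\mathscr G)\text{ for all }t\}.$$

These are the filtrations in which the representation theorem of Fujisaki–Kallianpur–Kunita [6] holds. If $\mathscr G\in\mathfrak R$, then $\mathscr G_0$ is trivial and $\mathscr G_{t-}=\mathscr G_t$ for $t>0$. In particular, $\mathscr Y\in\mathfrak R$ implies $\mathscr Y_t=\sigma(Y_s,s\le t)$.

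**Proposition 2.4.**

*(i) If $\mathscr G\in\mathfrak R$, then $(\pi^{\mathscr G},Y)$ is a weak solution in the filtration $\mathscr G$.*

*(ii) The filter is a weak solution in the filtration $\mathscr Y$ if and only if $\mathscr Y\in\mathfrak R$.*

*(iii) For every weak solution, $Y$ has the law of the true observation, and $\mathbb E[\pi_t|Y_s,s\le t]$ is the Bayes posterior of $X_t$ for that observation path.*

*Proof.* (i) Write $\pi=\pi^{\mathscr G}$ and $I=I^{\mathscr G}$. The martingale $N=\pi(f)-\int\pi_s(\mathcal Lf)ds$ has the form $\mu_0(f)+\sum_i\int H^idI^i$. The process

$$f(X_t)Y^i_t-\int_0^t\big(Y^i_s\mathcal Lf(X_s)+(fh_i)(X_s)\big)ds$$

is an $\mathscr F$-martingale. Project it on $\mathscr G$ and compare with the product rule for $\pi(f)Y^i$. This gives

$$d\langle N,I^i\rangle_t=\big(\pi_t(fh_i)-\pi_t(f)\pi_t(h_i)\big)dt .$$

Since $d\langle I^i\rangle_t$ is $dt$ on $\mathbb I_w$ and $\pi_t(h_i)dt$ on $\mathbb I_p$, the $H^i$ are the integrands in (2.2).

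(iii) Take real step functions $\theta_j$, finitely many of them nonzero. Put

$$\Phi_t=\exp\Big(\mathrm i\sum_j\int_0^t\theta_j\,dY^j\Big),\qquad q_t=\sum_{\mathbb I_w}\big(\mathrm i\theta_jh_j-\tfrac12\theta_j^2\big)+\sum_{\mathbb I_p}(e^{\mathrm i\theta_j}-1)h_j .$$

For any weak solution, Itô's formula shows that

$$\Phi_t\pi_t(f)-\mu_0(f)-\int_0^t\Phi_s\pi_s(\mathcal Lf+q_sf)\,ds \tag{2.4}$$

is a square-integrable sum of integrals with respect to the $I^i$. Hence the complex measures $n_t=\mathbb E[\Phi_t\pi_t]$ solve

$$n_t(f)=n_0(f)+\int_0^tn_s(\mathcal Lf+q_sf)\,ds,\qquad f\in\mathcal D. \tag{2.5}$$

This implies $n_t(f)=n_0(P_tf)+\int_0^tn_s(q_sP_{t-s}f)ds$. By Gronwall's lemma, a solution bounded in total variation is determined by $n_0$. The measures $f\mapsto\mathbb E[\Phi_tf(X_t)]$ of the true system also solve (2.5). The two families therefore agree for all $\theta$, which is (iii).

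(ii) One direction is (i). Suppose that the filter is a weak solution, and let $G\in L^2(\mathscr Y_\infty)$ be orthogonal to $\mathcal S(\mathscr Y)$. By (2.4), $n_t=\mathbb E[G\Phi_t\bar\pi_t]$ solves (2.5) with $n_0=0$. Thus $\mathbb E[G\Phi_t]=0$ for all $t$ and $\theta$, and so $G=0$. ∎

A *message at time $s>0$* is a finite-valued $\mathscr F_s$-measurable variable that is a function of $X$, $Y$ and finitely many $\zeta_k$. A filtration is *elementary* if

$$\mathscr G_t=\mathscr Y_t\vee\sigma(m_j:t_j\le t)$$

for finitely many messages $m_j$ at times $t_j$. We put

$$\Delta_s(F,\mathscr G)=\mathbb E[F|\mathscr G_s]-\mathbb E[F|\mathscr G_{s-}].$$

The next lemma is a form of the classical stability of martingale representation under finite enlargement and change of measure; compare [7].

**Lemma 2.5.** *(i) If $\mathscr Y\in\mathfrak R$, $\mathscr G$ is elementary and $F$ is bounded, then for $0\le a<b$,*

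$$\operatorname{dist}\big(\mathbb E[F|\mathscr G_b]-\mathbb E[F|\mathscr G_a],\,\mathcal S(\mathscr G)\big)^2=\sum_{a<s\le b}\|\Delta_s(F,\mathscr G)\|_2^2, \tag{2.6}$$

*where only the message times contribute.*

*(ii) If the law of $Y$ on each $[0,t]$ has a density in $L^2(\mathbb Q)$, then $\mathscr Y\in\mathfrak R$, and $\sum_i\int_0^t(\bar\pi_s(h_i)-c_i)^2ds<\infty$ almost surely.*

*Proof.* Say that a semimartingale $N$ is *driven by $Y$* on an interval if, for some predictable processes $H^i_N$,

$$d[N,Y^i]=H^i_N\,d[Y^i],\qquad d[N]=\sum_i(H^i_N)^2d[Y^i]$$

on that interval. Sums of integrals with respect to innovations have this property. Conversely, if a square-integrable $\mathscr G$-martingale has it, then for finite $B$

$$\Big[N-\sum_{i\in B}\int H^i_N\,dI^{\mathscr G,i}\Big]=\sum_{i\notin B}\int(H^i_N)^2d[Y^i].$$

Letting $B\uparrow\mathbb I$ shows that its increments belong to $\mathcal S(\mathscr G)$.

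By Itô's formula, the quotient $A/Z$ of two processes driven by $Y$ is driven by $Y$ on the event that $Z$ stays away from zero. The integrands are

$$\frac{H^i_A}{Z_-}-\frac{A_-H^i_Z}{Z_-^2}\quad(i\in\mathbb I_w),\qquad\frac{A_-+H^i_A}{Z_-+H^i_Z}-\frac{A_-}{Z_-}\quad(i\in\mathbb I_p).$$

Brackets are limits in probability of Riemann sums. They therefore do not depend on the filtration and survive an absolutely continuous change of measure.

(i) Between message times, $\mathscr G_t=\mathscr Y_t\vee\sigma(m)$ for a finite-valued $m$. On $\{m=j\}$, formula (2.1) writes $\mathbb E[F|\mathscr G_t]$ as a quotient of bounded $\mathscr Y$-martingales. The denominator stays away from zero almost surely on that event. Hence the increments between message times lie in $\mathcal S(\mathscr G)$. The remaining increments $\Delta_s$ are mutually orthogonal. They are orthogonal to $\mathcal S(\mathscr G)$ because the innovations have no fixed discontinuities.

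(ii) Under $\mathbb Q$ the $\tilde Y^i$ are independent Brownian motions and compensated Poisson processes, so they represent all square-integrable martingales. On a finite horizon, a bounded $\mathscr Y$-martingale is a quotient $A/Z$ of square-integrable $\mathbb Q$-martingales, where $Z$ is the density process. Under $\mathbb P$, $Z$ stays away from zero. Thus $\mathscr Y\in\mathfrak R$. By Girsanov's theorem, $H^i_Z=Z_-(\bar\pi_-(h_i)-c_i)/w_i$. The last assertion follows from $\langle Z\rangle_t<\infty$. ∎

## 3. Generic non-uniqueness for the Kushner–Stratonovich equation

We now state the criterion and prove that it makes $\mathfrak R$ dense. Write

$$\tilde h_i(t)=h_i(X_t)-\bar\pi_t(h_i)$$

for the filtering error of sensor $i$. Then $\bar I^i=M^i+\int\tilde h_i\,dt$.

**Definition 3.1.** A *tip* on $(a,b)$ is a process

$$u=\sum_{k=1}^N\eta_k1_{(s_k,s_{k+1}]},\qquad a<s_1<\dots<s_{N+1}<b,$$

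with $\int|u_t|^2dt\le1$, where $\eta_k$ is a message at time $s_k$ whose values are finitely supported vectors in $\ell^2(\mathbb I)$. Its filtration is the elementary filtration with the messages $\eta_k$.

**Assumption 2.** For all $0<a<b$ there are tips $u^n$ on $(a,b)$, with filtrations $\mathscr H^n$, such that

$$\mathscr H^n_t\to\mathscr Y_t\ \text{ for every }t,\qquad\int u^n_t\cdot\tilde h(t)\,dt\to+\infty\ \text{ in probability}.$$

Such tips say almost nothing about any fixed random variable, yet their truth can be checked against the sensors.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and that the filter is a weak solution of (2.2). Then:*

*(i) The set $\mathfrak R$ is a dense $G_\delta$ subset of $\mathfrak G$.*

*(ii) For every $\mathscr G\in\mathfrak G$ there are weak solutions $(\pi^n,Y)$, on the original probability space and with the original observation process, such that*

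$$\mathbb E\int_0^T|\pi^n_t(f)-\pi^{\mathscr G}_t(f)|^2dt\to0,\qquad f\in C_b(E),\ T>0.$$

*In particular, weak solutions approximate $\delta_{X_t}$.*

*(iii) On every interval $[0,T]$ there are weak solutions whose processes $\pi$ have different laws.*

A message disclosed at a fixed time makes the conditional law jump, which (2.2) forbids. To remove the jump, we give the observer a genuine tip if the message is $1$ and a forged tip if it is $0$. The two cannot be distinguished on receipt. The observer finds out which was sent by comparing it with later observations, so the message arrives through the innovations. The tips are themselves new messages, but they barely affect any fixed test variable. Baire's theorem performs the resulting infinite iteration.

**Lemma 3.3.** *If $\mathscr G^n_t\to\mathscr G_t$ for almost every $t$ and $G_n\to G$ in $L^2$, then*

$$\limsup_n\operatorname{dist}(G_n,\mathcal S(\mathscr G^n))\le\operatorname{dist}(G,\mathcal S(\mathscr G)).$$

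*Proof.* The space $\mathcal S(\mathscr G)$ is the closed span of the constants and the variables $V(I^{\mathscr G,i}_t-I^{\mathscr G,i}_s)$, where $s<t$ and $V$ is bounded and $\mathscr G_s$-measurable. Since the innovations are $L^2$-continuous, we may restrict $s$ to times at which $\mathscr G^n_s\to\mathscr G_s$. Dominated convergence gives $I^{\mathscr G^n,i}_t\to I^{\mathscr G,i}_t$ in $L^2$. So each such variable is the limit of

$$\mathbb E[V|\mathscr G^n_s]\,(I^{\mathscr G^n,i}_t-I^{\mathscr G^n,i}_s)\in\mathcal S(\mathscr G^n).$$

The assertion follows. ∎

**Lemma 3.4.** *Let $\mathscr Y\in\mathfrak R$ and let Assumption 2 hold. Let $\mathscr G$ be elementary, with a message $m\in\{0,1\}$ at time $a$ and no other message in $[a,b]$. Then there are elementary filtrations $\mathscr G^n$, with the same messages as $\mathscr G$ outside $[a,b]$, such that $\mathscr G^n_t\to\mathscr G_t$ for $t\ge b$ and*

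$$\sum_{a\le s\le b}\|\Delta_s(F,\mathscr G^n)\|_2^2\to0\qquad\text{for every bounded }F.$$

*Proof.* **Step 1: forging.** Let $\xi$ be the vector of messages of $\mathscr G$ before time $a$, and let $r$ be the number of its values. Take the tip $u^n$ on $(a,b)$, with messages $\eta_k$ at times $s_k$. We suppress $n$ from this notation. Define

$$p_k(z\,|\,x,z_{<k})=\frac{\mathbb P(\eta_k=z,\ \eta_{<k}=z_{<k},\ \xi=x,\ m=1\,|\,\mathscr Y_{s_k})}{\mathbb P(\eta_{<k}=z_{<k},\ \xi=x,\ m=1\,|\,\mathscr Y_{s_k})}.$$

Where the denominator vanishes, let $p_k$ be the point mass at $0$.

Choose $\zeta'=(\zeta'_1,\dots,\zeta'_N)$ among the $\zeta_j$, with distinct indices larger than $n$ and larger than all indices used by $\mathscr G$ and $\mathscr H^n$. For each value $x$ of $\xi$, use $\zeta'_k$ to draw $\eta^x_k$ recursively from $p_k(\cdot|x,\eta^x_{<k})$. Then $\eta^x_k$ is $\mathscr Y_{s_k}\vee\sigma(\zeta')$-measurable. Almost surely, the sequence $\eta^x$ is an initial segment of a possible value of $\eta$ followed by zeros. Hence

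$$\sum_k|\eta^x_k|^2(s_{k+1}-s_k)\le1. \tag{3.1}$$

Set $\kappa_k=\eta_k$ on $\{m=1\}$ and $\kappa_k=\eta_k^{\xi}$ on $\{m=0\}$. Let $\mathscr K^n$ be obtained from $\mathscr G$ by adding the messages $\kappa_k$ at the times $s_k$. Let $\mathscr G^n$ be obtained from $\mathscr K^n$ by postponing the message $m$ from time $a$ to time $b$.

**Step 2: the added messages are negligible.** If $F$ involves only finitely many $\zeta_j$, then for large $n$ the vector $\zeta'$ is independent of $\sigma(F)\vee\mathscr H^n_t$. Therefore $\mathscr H^n_t\vee\sigma(\zeta')\to\mathscr Y_t$. Moreover,

$$\mathscr G_t\subset\mathscr K^n_t\subset\mathscr H^n_t\vee\sigma(\zeta')\vee\sigma(\text{messages of }\mathscr G\text{ up to time }t).$$

By (C2) and (C1), $\mathscr K^n_t\to\mathscr G_t$ for every $t$. Since $\mathscr G^n_t=\mathscr K^n_t$ for $t\ge b$, the first assertion is proved.

By (2.6), $\mathbb E[F|\mathscr G_b]-\mathbb E[F|\mathscr G_a]$ belongs to $\mathcal S(\mathscr G)$ for every bounded $F$. Lemma 3.3 and (2.6), applied to $\mathscr K^n$, now give

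$$\sum_k\|\Delta_{s_k}(F,\mathscr K^n)\|_2^2\to0. \tag{3.2}$$

**Step 3: receiving $\kappa_k$ reveals nothing about $m$.** We have

$$\mathscr G^n_{s_k-}=\mathscr Y_{s_k}\vee\sigma(\xi,\kappa_{<k}),\qquad \mathscr K^n_{s_k-}=\mathscr G^n_{s_k-}\vee\sigma(m),$$

and

$$\mathbb P(\kappa_k=z\,|\,\mathscr K^n_{s_k-})=p_k(z\,|\,\xi,\kappa_{<k}).$$

On $\{m=1\}$ the last identity follows from (2.1). On $\{m=0\}$ it holds because $\zeta'_k$ is independent of $\mathscr K^n_{s_k-}$.

The right side is $\mathscr G^n_{s_k-}$-measurable. Thus $\kappa_k$ and $\mathscr K^n_{s_k-}$ are conditionally independent given $\mathscr G^n_{s_k-}$. It follows that

$$\Delta_{s_k}(F,\mathscr G^n)=\mathbb E\big[\Delta_{s_k}(F,\mathscr K^n)\,\big|\,\mathscr G^n_{s_k}\big].$$

So (3.2) holds for $\mathscr G^n$ as well.

**Step 4: the sensors reveal $m$ before time $b$.** Consider the $\mathscr G^n_{b-}$-measurable statistic

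$$\Gamma=\sum_k\kappa_k\cdot(\bar I_{s_{k+1}}-\bar I_{s_k}).$$

On $\{m=1\}$ it equals $\int u^n\cdot\tilde h\,dt+\int u^n\cdot dM$, and the last integral has second moment at most $K$. On $\{m=0,\xi=x\}$ it equals

$$\Gamma^x=\sum_k\eta^x_k\cdot(\bar I_{s_{k+1}}-\bar I_{s_k}).$$

The $\bar I^i$ remain orthogonal martingales in the filtration $\mathscr Y_t\vee\sigma(\zeta')$. Hence (3.1) gives $\mathbb E(\Gamma^x)^2\le K$.

Choose $R_n\to\infty$ so slowly that $\mathbb P(\int u^n\cdot\tilde h\,dt\le2R_n)\to0$, and put $\hat m=1_{\{\Gamma>R_n\}}$. Then

$$\mathbb P(\hat m\ne m)\le\mathbb P\Big(\int u^n\cdot\tilde h\,dt\le2R_n\Big)+\frac{(1+r)K}{R_n^2}\to0 .$$

By (2.1), $\mathbb E[F|\mathscr G^n_b]=V_m$, where $V_0,V_1$ are $\mathscr G^n_{b-}$-measurable and bounded by $\|F\|_\infty$. Therefore

$$\|\Delta_b(F,\mathscr G^n)\|_2\le\|V_m-V_{\hat m}\|_2\le2\|F\|_\infty\,\mathbb P(\hat m\ne m)^{1/2}\to0 .$$

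Together with Step 3, this proves the lemma. ∎

**Proof of Theorem 3.2 (i).** By Proposition 2.4, $\mathscr Y\in\mathfrak R$. Set

$$D_k(\mathscr G)=\int_0^\infty e^{-t}\operatorname{dist}\big(\mathbb E[F_k|\mathscr G_t],\mathcal S(\mathscr G)\big)\,dt .$$

Lemma 3.3 and Fatou's lemma show that $D_k$ is upper semicontinuous. Also $\mathfrak R=\bigcap_{k,j}\{D_k<1/j\}$. By Lemma 2.3 and Baire's theorem, it remains to show that each of these open sets is dense.

First, elementary filtrations with binary messages at distinct times are dense. Given $\mathscr G\in\mathfrak G$, choose countably many events generating $\mathscr G_q$ for each rational $q>0$. Enumerate all the resulting pairs $(q,A)$, and disclose $1_A$ at time $q$ for the first $n$ pairs. As $n\to\infty$, the $\sigma$-fields at time $t$ increase to a $\sigma$-field between $\mathscr G_{t-}$ and $\mathscr G_t$. These two agree for all but countably many $t$. By (C2), each event can be replaced by a nearby one involving finitely many $\zeta_j$, with an arbitrarily small change in $d$. Small delays then make the times distinct.

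Now let $\mathscr G$ have binary messages at $a_1<\dots<a_p$, and fix $k$ and $\varepsilon>0$. Choose disjoint intervals $[a_j,b_j]$ of total length less than $\varepsilon$. Apply Lemma 3.4 to these intervals one after another, from left to right. At step $j$, take $n$ so large that:

- the squared norms of the jumps of $F_k$ in $[a_j,b_j]$ sum to less than $\varepsilon^2/p$;
- the filtration moves by at most $2(b_j-a_j)+\varepsilon/p$ in the metric $d$.

Step $j$ changes nothing before time $a_j$. So the final filtration $\mathscr G'$ satisfies $d(\mathscr G,\mathscr G')\le3\varepsilon$, and (2.6) gives $D_k(\mathscr G')<\varepsilon$. ∎

**Proof of Theorem 3.2 (ii) and (iii).** By (i), there are $\mathscr G^n\in\mathfrak R$ with $\mathscr G^n_t\to\mathscr G_t$ for almost every $t$. Take $\pi^n=\pi^{\mathscr G^n}$. Proposition 2.4 and dominated convergence give (ii). The choice $\mathscr G=\mathscr F$ gives $\pi^{\mathscr G}_t=\delta_{X_t}$.

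The quantity

$$\mathbb E\int_0^T\big(\pi_t(h_i^2)-\pi_t(h_i)^2\big)dt$$

depends only on the law of $\pi$ on $[0,T]$. By Assumption 2 it is positive for the filter, for some $i$. It tends to zero along the solutions approximating $\delta_X$. This proves (iii). ∎

## 4. Non-uniqueness in joint law for three classes of sensors

This section verifies the hypotheses of Theorem 3.2. We shall use the following reduction.

**(C3)** Suppose that $\mathscr Y_t\subset\mathscr A_n\subset\mathscr Y_t\vee\sigma(X;\zeta_k,k\ge n)$. To prove $\mathscr A_n\to\mathscr Y_t$, it suffices to test with bounded functions of $X$.

Indeed, it suffices to test with products of a function of $X$, a $\mathscr Y_t$-measurable variable and a function of finitely many $\zeta_k$. For large $n$, the second factor comes out of the conditional expectation and the third is replaced by its mean.

### 4.1. Independent readings

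Let $\mathbb I=\mathbb N$ and $\mathscr T_n=\sigma(h_i(X_s):i\ge n,\ s\ge0)$.

**Lemma 4.1.** *Assumption 2 holds if $\mathscr Y_t\vee\mathscr T_n\to\mathscr Y_t$ for every $t$, and $\sum_i\int_a^b\tilde h_i^2\,dt=\infty$ almost surely for all $0<a<b$.*

*Proof.* Fix $a<a'<b'<b$ and $n$. Choose $n'$ so that $V_t=\sum_{i=n}^{n'}\int_{a'}^t\tilde h_i^2\,ds$ satisfies $\mathbb P(V_{b'}\ge n^2)\ge1-1/n$. Define

$$v_i(t)=\frac{\tilde h_i(t)}{2n}\,1_{\{a'<t\le b',\ V_t\le n^2\}},\qquad n\le i\le n',$$

and let the other coordinates vanish. Then $\int|v|^2dt\le1/4$, and $\int v\cdot\tilde h\,dt=n/2$ with probability at least $1-1/n$.

Approximate $v$ in $L^2(dt\times\mathbb P)$ by finite-valued step processes with the same coordinates, adapted to $\mathscr Y_t\vee\sigma(h_i(X_s):i\ge n,\ s\le t)$. Set each approximant to zero from the first step that would make its squared norm exceed $1$. This changes it with probability tending to zero. We obtain a tip $u^n$ with

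$$\mathbb P\Big(\int u^n\cdot\tilde h\,dt\ge n/4\Big)\ge1-2/n .$$

Its filtration is contained in $\mathscr Y_t\vee\mathscr T_n$, so (C1) applies. ∎

**Theorem 4.2.** *Under Assumption 1, suppose that the processes $h_i(X_\cdot)$ are independent and that*

$$\sum_i\int_a^b\operatorname{Var}h_i(X_t)\,dt=\infty\qquad\text{for all }0<a<b.$$

*Then the filter is a weak solution, and all conclusions of Theorem 3.2 hold.*

*Proof.* The pairs $(h_i(X_\cdot),Y^i)$ are independent. So the innovations of the first $n$ sensors are the same in their own filtration as in $\mathscr Y$. By (2.3), Lemma 2.5 (ii) applies to this finite system. Letting $n\to\infty$ gives $\mathscr Y\in\mathfrak R$.

Given all the readings, $X$ and $Y$ are conditionally independent. Hence in (C3) it is enough to test with functions $F$ of finitely many readings. For such $F$ and large $n$, $\mathbb E[F|\mathscr Y_t\vee\mathscr T_n]=\mathbb E[F|\mathscr Y_t]$. Thus $\mathscr Y_t\vee\mathscr T_n\to\mathscr Y_t$.

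Let $P_X$ be the law of $X$, and put $\Lambda=\Lambda_t^{\{i\}}$ and $Z=\int\Lambda\,dP_X$. Bayes' formula gives

$$\mathbb E\,\tilde h_i(t)^2=\frac12\iint\big(h_i(x_t)-h_i(x'_t)\big)^2\,\mathbb E_{\mathbb Q}\frac{\Lambda(x)\Lambda(x')}{Z}\,P_X(dx)P_X(dx').$$

By the Cauchy–Schwarz inequality, the inner expectation is at least $\big(\mathbb E_{\mathbb Q}\sqrt{\Lambda(x)\Lambda(x')}\big)^2$. According to the type of the sensor, this equals

$$\exp\Big(-\tfrac14\int_0^t(h_i(x_s)-h_i(x'_s))^2ds\Big)\quad\text{or}\quad\exp\Big(-\int_0^t\big(\sqrt{h_i(x_s)}-\sqrt{h_i(x_s')}\big)^2ds\Big).$$

Therefore $\mathbb E\,\tilde h_i(t)^2\ge e^{-K^2t}\operatorname{Var}h_i(X_t)$. The variables $\int_a^b\tilde h_i^2dt$ are independent and uniformly bounded, and their means have infinite sum. Their sum is thus almost surely infinite. Apply Lemma 4.1 and Theorem 3.2. ∎

**Example 4.3.** Let $E=\{-1,1\}^{\mathbb N}$, let $\mu_0$ be uniform, and let the coordinates flip independently at a common rate, possibly zero. Take Wiener sensors $h_i(x)=\alpha_ix_i$ with bounded amplitudes. By Proposition 2.2 and Theorem 4.2, uniqueness in joint law holds exactly when $\sum\alpha_i^2<\infty$.

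For rate zero and $\alpha_i\equiv1$, equation (2.2) is stochastic localization on the infinite cube. If instead $\alpha_1=0$ and the other amplitudes equal $1$, then $X^1$ is independent of all the observations. Nevertheless, some weak solutions estimate $X^1$ with arbitrarily small integrated mean square error.

### 4.2. A Brownian signal with lacunary sensors

**Theorem 4.4.** *Let $X$ be a standard real Brownian motion started at $0$. Let*

$$h_k(x)=c_k+\alpha_k\cos2^kx,\qquad k\ge1,$$

*be Wiener or Poisson sensors satisfying Assumption 1. Then the law of $Y$ is absolutely continuous with respect to $\mathbb Q$ on every bounded interval, and the filter is a weak solution. Uniqueness in joint law holds if and only if $\sum\alpha_k^2<\infty$. If the sum diverges, all conclusions of Theorem 3.2 hold.*

*Proof.* Put $\phi_k(x)=\cos2^kx$ and $\mathscr C_k=\sigma(\phi_k(X_s),s\ge0)$. Since $\phi_{k+1}=2\phi_k^2-1$, these $\sigma$-fields decrease and $\mathscr T_k\subset\mathscr C_k$. Fix $t$. The constants below may depend on $t,K,l$.

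**Step 1: $\bigcap_n\mathscr C_n$ is trivial.** Let $\varepsilon=\pi2^{-n}$, $\tau_0=0$, and $\tau_{j+1}=\inf\{s>\tau_j:|X_s-X_{\tau_j}|=\varepsilon\}$. On $[\tau_j,\tau_{j+1}]$,

$$\phi_n(X_s)=(-1)^j\cos\big(2^n|X_s-X_{\tau_j}|\big).$$

By the strong Markov property and reflection, the walk $(X_{\tau_j})_j$ is independent of $\mathscr C_n$. For each $s$, $X_{\tau_{\lfloor s/\varepsilon^2\rfloor}}\to X_s$ in probability. Hence $X$ is independent of $\bigcap_n\mathscr C_n$, which is therefore trivial.

**Step 2: a two-point estimate.** Under $\mathbb P_n$, let $X'$ be a conditionally independent copy of $X$ given $\mathscr C_n$. Under $\mathbb P_\infty$, let $X'$ be an independent copy. Put

$$A_k=\frac{\alpha_k^2}{w_k}\int_0^t\phi_k(X_s)\phi_k(X'_s)\,ds .$$

Let $\ell_k$ be the length of the longest subinterval of $[0,t]$ on which $\phi_k(X)$ has no zero. If $\ell_k>2^{-k}$, then $X$ stays in an interval of length $\pi2^{-k}$ during some dyadic time interval of length $2^{-k-1}$. Hence $\mathbb P(\ell_k>2^{-k})\le C2^ke^{-c2^k}$. As $\ell_k\le t$,

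$$\sup_k\mathbb E\exp(\beta k^4\ell_k)<\infty\qquad\text{for every }\beta>0. \tag{4.1}$$

The process $\phi_k(X)$ is a diffusion on $[-1,1]$ whose transition law is symmetric about zero. Its modulus generates $\mathscr C_{k+1}$. Given $\mathscr C_{k+1}$, the signs of its excursions after the first zero are therefore independent and fair. Under $\mathbb P_n$ with $k<n\le\infty$, this remains true after further conditioning on $X'$.

The initial stretch before the first zero contributes at most $C\ell_k$ to $|A_k|$. The squared lengths of the excursions within $[0,t]$ sum to at most $t\ell_k$. Using $\cosh z\le e^{z^2/2}$, we get

$$\mathbb E_ne^{pA_k}\le\mathbb E\exp\big(C(|p|+p^2)\ell_k\big),\qquad p\in\mathbb R,\quad k<n\le\infty .$$

For $2\le j<n<\infty$, put $\Sigma_{j,n}=\sum_{j\le k<n}A_k$. Apply Hölder's inequality with exponents $k^2$ and use (4.1). Under both $\mathbb P_n$ and $\mathbb P_\infty$, the expectation of $e^{\pm2\Sigma_{j,n}}$ is at most $\exp(C\sum_{k\ge j}k^{-2})$. Since $(e^z-1)^2\le e^{2z}+e^{-2z}-2$,

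$$\lim_{j\to\infty}\ \sup_{n>j}\ (\mathbb E_n+\mathbb E_\infty)\big(e^{\Sigma_{j,n}}-1\big)^2=0. \tag{4.2}$$

**Step 3: the filter is a solution.** Let $\tilde{\mathbb P}=P_X\otimes\mathbb Q$, and let $\Lambda^n$ be the likelihood of the sensors $k<n$ on $[0,t]$. For bounded $F=F(X)$, define

$$U_n(F)=\tilde{\mathbb E}[F\Lambda^n\,|\,Y],\qquad V_n(F)=\tilde{\mathbb E}[F\Lambda^n\,|\,Y,\mathscr C_n].$$

By (2.3),

$$\begin{aligned}\tilde{\mathbb E}\,U_n(F)^2&=\mathbb E_\infty\big[F(X)F(X')e^{\sum_{k<n}A_k}\big],\\ \tilde{\mathbb E}\,V_n(F)^2&=\mathbb E_n\big[F(X)F(X')e^{\sum_{k<n}A_k}\big].\end{aligned}\tag{4.3}$$

By (4.2), the martingale $(U_n(1))_n$ is bounded in $L^2(\mathbb Q)$. Its limit is a density for the law of $Y$ on $[0,t]$. Lemma 2.5 (ii) gives $\mathscr Y\in\mathfrak R$ and

$$\sum_k\int_0^t(\bar\pi_s(h_k)-c_k)^2ds<\infty\quad\text{almost surely}. \tag{4.4}$$

**Step 4: $\mathscr Y_t\vee\mathscr C_n\to\mathscr Y_t$.** Step 1 and reverse martingale convergence give

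$$\mathbb E_n[G(X)G'(X')]\to\mathbb E_\infty[G(X)G'(X')]$$

for bounded $G,G'$. Expanding the exponential extends this to $F(X)F(X')\exp\sum_{k<j}A_k$ for each fixed $j$. By (4.2), the difference of the two quantities in (4.3) tends to zero. Since $U_n(F)$ is a conditional expectation of $V_n(F)$, we obtain $V_n(F)-U_n(F)\to0$ in $L^2(\tilde{\mathbb P})$.

Given $\mathscr C_n$, the observations with $k\ge n$ are independent of $X$ and the other observations. Thus $\mathbb E[F|\mathscr Y_t\vee\mathscr C_n]=V_n(F)/V_n(1)$. Moreover,

$$\mathbb E\Big|\frac{V_n(F)}{V_n(1)}-\frac{U_n(F)}{U_n(1)}\Big|\le\tilde{\mathbb E}|V_n(F)-U_n(F)|+\|F\|_\infty\tilde{\mathbb E}|V_n(1)-U_n(1)|\to0 .$$

By martingale convergence, $U_n(F)/U_n(1)\to\mathbb E[F|\mathscr Y_t]$. Now (C3) proves the claim.

**Step 5: conclusion.** If $\sum\alpha_k^2<\infty$, apply Proposition 2.2. Suppose that the sum diverges. The occupation measure of $X$ has a density, so the Riemann–Lebesgue lemma gives

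$$\int_a^b\phi_k(X_s)^2ds\to(b-a)/2\quad\text{almost surely}.$$

Together with (4.4), this yields $\sum_k\int_a^b\tilde h_k^2\,ds=\infty$ almost surely. Step 4, Lemma 4.1 and Theorem 3.2 finish the proof. ∎

**Corollary 4.5.** *Let $\nu$ be counting measure on $\mathbb N$, and let $L:\mathbb N\to[l,1)$ violate the integrability condition in (1.1). Then*

$$\lambda(x,k)=1-\tfrac14(1-L(k))(2+\cos2^kx)$$

*satisfies $L(k)<\lambda(x,k)<1$. For a standard Brownian signal with this jump intensity, the Kushner–Stratonovich equation does not have uniqueness in joint law.*

*Proof.* Apply Theorem 4.4 to Poisson sensors with $\alpha_k=-(1-L(k))/4$. ∎

### 4.3. Homogeneous sensor fields

**Theorem 4.6.** *Under Assumption 1, let $\mathbb I=\mathbb Z^d$ and let all sensors have the same type. Suppose that the field of paths $(h_i(X_\cdot))_{i\in\mathbb Z^d}$ is stationary and ergodic under translations, and that $\mathbb E\,\tilde h_0(s)^2>0$ for a dense set of times $s$. Then either the filter is not a weak solution, or all conclusions of Theorem 3.2 hold.*

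*Proof.* We may assume $\mathscr Y\in\mathfrak R$, and we verify Assumption 2 on $(a,b)$.

**Step 1: construction of the tips.** Choose $s\in(a,b)$ with $\mathbb E\,\tilde h_0(s)^2>0$. By right-continuity, there is $0<\delta<b-s$ such that the variables

$$\gamma_i=\tilde h_i(s)\int_s^{s+\delta}\tilde h_i(v)\,dv$$

have positive mean. The field $(\gamma_i)$ is stationary and ergodic, being a factor of the product of an ergodic field and an independent i.i.d. field.

For a cube $B$, use some of the $\zeta_k$ to draw signs $\eta_i$, $i\in B$, that are independent given $(X,Y)$ and have conditional means $\tilde h_i(s)/2K$. Set

$$u_i=\frac{\eta_i}{\sqrt{\delta|B|}}\,1_{(s,s+\delta]}\quad(i\in B),\qquad u_i=0\quad(i\notin B).$$

This is a tip. Given $(X,Y)$, the variable $\int u\cdot\tilde h\,dt$ has mean $(2K\sqrt{\delta|B|})^{-1}\sum_{i\in B}\gamma_i$ and variance at most $4K^2\delta$. By the ergodic theorem it tends to $+\infty$ in probability as $B$ grows. Its law does not change when $B$ is translated.

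**Step 2: distant tips are negligible.** Let $B_n$ be translates of a fixed cube that tend to infinity. Let $\eta^n$ be the corresponding sign vectors, drawn using only $\zeta_k$ with $k\ge n$. We claim that

$$\mathscr Y_t\vee\sigma(\eta^n)\to\mathscr Y_t,\qquad t\ge s. \tag{4.5}$$

Fix a bounded $F=F(X)$. Let $\mathscr A_n$ be generated by the observations outside $B_n$ up to time $t$, and put $R_n=F-\mathbb E[F|\mathscr A_n]$. Every finite set of sensors eventually lies outside $B_n$. Hence $\mathscr A_n\to\mathscr Y_t$, and $\mathbb E[R_n|\mathscr Y_t]\to0$ in $L^2$.

Take $c_i=1$. Regard $g=(g_i(X_\cdot))_{i\in B_n}$ as a random vector in $L^2([0,t];\mathbb R^{B_n})$; its norm is bounded uniformly in $n$. Let $\mathbb Q_n$ be the law obtained by replacing the observations in $B_n$ with independent reference noise. For a bounded $G$ measurable with respect to $\sigma(X)\vee\mathscr A_n$, put

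$$\rho_n(G)=\mathbb E_{\mathbb Q_n}\big[G\Lambda^{B_n}_t(X)\,\big|\,\mathscr Y_t\big].$$

Bayes' formula and (2.3) give

$$\begin{aligned}\mathbb E\big|\mathbb E[G|\mathscr Y_t]\big|&=\mathbb E_{\mathbb Q_n}|\rho_n(G)|,\\ \mathbb E_{\mathbb Q_n}\rho_n(G)^2&=\sum_{k\ge0}\frac1{k!}\,\mathbb E\big\|\mathbb E[G\,g^{\otimes k}|\mathscr A_n]\big\|^2 .\end{aligned}\tag{4.6}$$

Thus the $L^1(\mathbb Q_n)$ norm of $\rho_n(R_n)$ tends to zero. Its fourth moments are bounded, so its $L^2(\mathbb Q_n)$ norm also tends to zero. Consequently, for every $k$,

$$\beta_{n,k}:=\mathbb E\big\|\mathbb E[R_n\,g^{\otimes k}|\mathscr A_n]\big\|^2\to0,\qquad\beta_{n,k}\le C^{k+1}.$$

Let $\Pi_n$ be a product of $r$ linear functionals of $g$ whose norms are bounded uniformly in $n$. By (4.6) and dominated convergence,

$$\big(\mathbb E\big|\mathbb E[R_n\Pi_n|\mathscr Y_t]\big|\big)^2\le C'\sum_{k\ge0}\frac{\beta_{n,k+r}}{k!}\to0 .$$

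A Feller process has no fixed discontinuities. By stationarity, $\varepsilon^{-1}\int_{s-\varepsilon}^sg_i(X_v)dv$ therefore tends to $g_i(X_s)$ in $L^1$, uniformly in $i$. It follows that

$$\max_{A\subset B_n}\mathbb E\Big|\mathbb E\Big[R_n\prod_{i\in A}g_i(X_s)\,\Big|\,\mathscr Y_t\Big]\Big|\to0 .$$

For a sign vector $z$,

$$\mathbb P(\eta^n=z\,|\,X,Y)=\prod_{i\in B_n}\tfrac12\big(1+z_i\tilde h_i(s)/2K\big).$$

This is a linear combination of the preceding products, with uniformly bounded $\mathscr Y_s$-measurable coefficients. Hence

$$\mathbb E\big|\mathbb E[R_n\,|\,\mathscr Y_t\vee\sigma(\eta^n)]\big|=\sum_z\mathbb E\big|\mathbb E[R_n1_{\{\eta^n=z\}}|\mathscr Y_t]\big|\to0 .$$

Since $\mathbb E[F|\mathscr A_n]\to\mathbb E[F|\mathscr Y_t]$, (C3) gives (4.5).

**Step 3: conclusion.** Take growing cubes and translate each one sufficiently far. A diagonal argument gives tips $u^n$ with $\int u^n\cdot\tilde h\,dt\to+\infty$ in probability and $\mathscr H^n_q\to\mathscr Y_q$ for every rational $q$. For arbitrary $t$, rational $q>t$ and $F\in L^2$,

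$$\limsup_n\|\mathbb E[F|\mathscr H^n_t]\|_2\le\|\mathbb E[F|\mathscr Y_q]\|_2 .$$

Let $q\downarrow t$. Since $\mathscr Y_t\subset\mathscr H^n_t$, we obtain $\mathscr H^n_t\to\mathscr Y_t$. Thus Assumption 2 holds. ∎

**Remark 4.7.** By Proposition 2.4 (iii), a weak solution adapted to the natural filtration of its own observation process is always the filter. In the cases above, this adaptedness has to be imposed separately, whereas under Proposition 2.2 it follows from the equation. We do not know whether the additional solutions can be chosen adapted to their innovations or, in Theorem 4.6, invariant under translations.
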